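# Gibbs resampling of Markov random fields without Dobrushin's condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov random field can be resampled by running a Gibbs sampler with estimated, and generally incompatible, conditional distributions. We study the invariant law of this sampler for translation invariant, continuous, finite range potentials with values in $[0,1]$ or in a finite set. On $\mathbb Z^2$, with the uniform random scan or the raster scan, the method is consistent for all boundary conditions and all growing rectangles if and only if the Gibbs measure is unique. This settles a question of Truquet (2011). The proof rests on a non-asymptotic bound of the local error by an electrical capacity of the visiting scheme. For finite state spaces under exponential weak mixing, the same bound gives consistency in total variation on every interior square window that is negligible compared with the sample. Some condition on the visiting scheme is needed. For a finitely dependent field with a unique Gibbs measure, we construct vanishing errors in the conditional distributions which unbalanced periodic schemes turn into a non-vanishing bias at a quarter of the sites.

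**AMS subject classifications:** Primary 62M40; secondary 62G09, 60K35.

**Keywords and phrases:** Random fields, resampling, incompatible conditional distributions, relative entropy, capacity.

## 1. Introduction

Resampling a random field means producing, from one observed image, new images with nearly the same law. Levina and Bickel [10] proved that a pixel by pixel method of texture synthesis achieves this for Markov mesh models, which can be simulated in one pass. To cover general Markov random fields, Truquet [15] proposed to estimate the local conditional distribution (LCD) by kernel regression and to insert the estimate in a Gibbs sampler.

The estimated LCD is usually not the LCD of any random field. The bootstrap law is therefore known only as the invariant law of a non-reversible Markov chain, on a rectangle which may be much larger than the sample. Truquet proved its convergence under Dobrushin's contraction condition, for the uniform random visiting scheme. He left open whether absence of a phase transition is enough, and what happens for non-uniform visiting probabilities [15, Section 3.3, Notes 1 and 3]. The raster scan, used in his simulations, was treated only on a fixed rectangle.

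We answer both questions and cover the raster scan. Our main tool, Theorem 1, bounds the defect in the Gibbs property on a set $Q$ by a capacity of $Q$ in a network whose conductances are the visiting frequencies. It needs no mixing assumption. In the plane the resulting bound is independent of the size of the rectangle. We deduce that uniqueness of the Gibbs measure is exactly the condition for consistency (Theorem 2).

The inequality also controls large windows. For a weakly mixing planar field with finitely many gray levels, observed on $T\times T$ pixels, no test can asymptotically distinguish an interior synthetic window of side $o(T)$ from a real one (Theorem 3). On the other hand, the order of visits can matter, although it has no effect on the invariant law of an exact Gibbs sampler. Theorem 4 gives an example in which uniqueness and finite dependence do not prevent inconsistency.

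Our method descends from the free energy argument of Holley and Stroock [8], who showed that stationary measures of stochastic Ising models in dimensions one and two are Gibbs measures. For binary fields and the uniform random scan, the positive part of Theorem 2 in the plane can be deduced from their theorem by compactness. That deduction says nothing about windows of prescribed growth. It also does not cover the raster scan, where one sweep can carry information across the whole rectangle. The conclusion of [8] fails on trees [9].

Samplers with inexact conditionals have been studied in [7] and [2], and recently under strong spatial mixing in [11]. Crawford and De Roeck [5] proved stability under non-reversible perturbations for ferromagnetic Ising dynamics in the uniqueness region, away from the critical point. Theorems 1 and 2 use neither monotonicity nor a rate of mixing.

Section 2 recalls the resampling scheme. Section 3 states the consistency results and Section 4 presents the example. All proofs are in the Appendix.

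## 2. The resampling scheme

### 2.1. Principle

The state space $S$ is either $[0,1]$ or a finite set, and $m$ is the uniform probability on $S$. Distances are taken in the supremum norm. Fix an integer $o\ge1$ and put
$$\mathcal N=\{j\in\mathbb Z^d:0<|j|\le o\},\qquad v=|\mathcal N|,\qquad Q^+=Q\cup(Q+\mathcal N).$$

Throughout, $\Phi=(\Phi_A)$ is a translation invariant potential made of continuous functions, with $\Phi_A=0$ when $A$ has diameter larger than $o$. Set $c=\sum_{A\ni0}\|\Phi_A\|_\infty$. For finite $Q$, the kernel $\gamma_Q$ resamples $x_Q$ with density proportional to $\exp\sum_{A\cap Q\ne\emptyset}\Phi_A(x)$ and leaves the other coordinates unchanged. The set $\mathcal G(\Phi)$ of Gibbs measures consists of the laws $\mu$ with $\mu\gamma_Q=\mu$ for all finite $Q$.

The kernel $\gamma_j=\gamma_{\{j\}}$ draws $x_j$ from the LCD $F(\cdot|x_{j+\mathcal N})$, whose density we denote by $f$. Under a Gibbs measure, or under $\gamma_R(\cdot|z)$ with $A\subset R$, the conditional density $p$ of $x_A$ given any set of other coordinates satisfies
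$$e^{-2c|A|}\le p\le e^{2c|A|}.\tag{2.1}$$

We observe a field $X$ with law $\mu\in\mathcal G(\Phi)$ on $J_T=\{1,\dots,T\}^d$. We do not assume that $\mu$ is stationary or mixing. Let $Y_s=X_{s+\mathcal N}$ and $I_T=\{s:\{s\}^+\subset J_T\}$. The estimator is
$$F_T(\cdot|y)=\frac{\sum_{s\in I_T}W_s(y)\,\delta_{X_s}}{\sum_{s\in I_T}W_s(y)}.$$

- If $S=[0,1]$, then $W_s(y)=W((y-Y_s)/b_T)$. The kernel $W$ is positive, bounded, Lipschitz and integrable, and $b_T=T^{-\alpha}$ with $0<\alpha<d/(2v)$.
- If $S$ is finite, then $W_s(y)=\mathbb 1_{Y_s=y}$, and $F_T(\cdot|y)=m$ when the denominator vanishes.

Fix a finite set $R$ and a boundary condition $z$ outside $R$. A *visit* to $j\in R$ replaces $x_j$ by a draw from $F_T(\cdot|x_{j+\mathcal N})$. We consider two kinds of visiting schemes.

- A *random scheme* with weights $w_j>0$ visits at each step an independent site, equal to $j$ with probability proportional to $w_j$.
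- A *periodic scheme* repeats a deterministic list $j_1,\dots,j_M$ containing every site of $R$. Here $w_j$ is the number of occurrences of $j$, and the chain is observed at the end of each period.

A scheme is *standard* if $w\equiv1$. This includes the uniform random scan and all sweeps in a fixed order. The bootstrap law $\mu_T^*$ is any invariant law of the chain on a set $R_T$, extended by the boundary condition.

### 2.2. Known consistency results

For stationary mixing planar fields, Theorem 2 of [15] gives $\mu_T^*\to\gamma_R(\cdot|z)$ when $R_T=R$ is fixed. Theorem 3 of [15] gives $\mu^*_T\to\mu$ when $R_T\nearrow\mathbb Z^2$, provided the scan is uniform and random and the Wasserstein influence coefficients of the LCD sum to less than one. That proof uses a contraction, which is no longer available at stronger interactions.

## 3. Consistency without contraction

### 3.1. Approximately invariant laws

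**Definition 1.** Let $0<\varepsilon\le1/2$. A law $\nu'$ on $S^R$ is an *$\varepsilon$-update of $\nu$ at $j$* if it is obtained by drawing $x$ from $\nu$ and replacing $x_j$ by a value whose conditional law has density in $[1-\varepsilon,1+\varepsilon]$ with respect to $F(\cdot|x_{j+\mathcal N})$. This density may depend on all of $x$.

A law $\nu$ with bounded density on $S^R$ is *$\varepsilon$-invariant*

- for a random scheme, if $\sum_jw_j\nu^{(j)}=(\sum_jw_j)\nu$ for some $\varepsilon$-updates $\nu^{(j)}$ of $\nu$ at $j$;
- for a periodic scheme, if there are laws $\nu_0,\dots,\nu_M$ with $\nu_0=\nu_M=\nu$ such that $\nu_k$ is an $\varepsilon$-update of $\nu_{k-1}$ at $j_k$.

When $S=[0,1]$ the bootstrap law is atomic, but a small displacement of its coordinates brings it into this framework.

**Proposition 1.** *There are positive functions $h_T,\varepsilon_T$ of the sample, tending to zero almost surely, such that almost surely the following holds for all large $T$. For every $R_T$, boundary condition and visiting scheme, $\mu_T^*$ can be coupled with an $\varepsilon_T$-invariant law so that all coordinates differ by at most $h_T$. If $S$ is finite, $\mu^*_T$ is itself $\varepsilon_T$-invariant, and $\varepsilon_T=O_{\mathbb P}(T^{-d/2})$.*

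For $\psi:R\to[0,1]$, define
$$\nabla_j\psi=\psi_j-\min_{\{j\}^+\cap R}\psi,\qquad \mathcal E_\varepsilon(\psi)=\sum_{j\in R}w_j\big((\nabla_j\psi)^2+\varepsilon^2\psi_j^2\big).$$
The capacity of $Q\subset R$ is
$$\operatorname{Cap}_\varepsilon(Q)=\min\{\mathcal E_\varepsilon(\psi):\psi=1\text{ on }Q^+\cap R\}.$$

Let $A_Q$ be the smallest number $A\ge1$ such that, under $\gamma_Q$ with any boundary condition, every square integrable $g$ satisfies
$$\operatorname{Var}(g)\le A\sum_{j\in Q}\mathbb E\operatorname{Var}(g|x_{Q\setminus\{j\}}).$$
The Efron–Stein inequality and (2.1) give $A_Q\le e^{4c|Q|}$. Put $\kappa_Q=1/\min_Qw$ for a random scheme and $\kappa_Q=\max_{Q^+\cap R}w$ for a periodic one. We write $\|\nu-\nu'\|_B$ for the total variation distance between the marginals on $B$.

**Theorem 1.** *There is a constant $C$, depending only on $c$, $o$ and $d$, such that every $\varepsilon$-invariant law $\nu$ and every nonempty $Q\subset R$ satisfy*
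$$\|\nu-\nu\gamma_Q\|_{Q^+}^2\le C\,A_Q\,\kappa_Q\operatorname{Cap}_\varepsilon(Q).\tag{3.1}$$
*If $d=2$, the scheme is standard and $Q$ is a square of side $r\le1/(2\varepsilon)$, then*
$$\|\nu-\nu\gamma_Q\|_{Q^+}^2\le\frac{C\,A_Q}{\log(1/(\varepsilon r))}.\tag{3.2}$$

**Note.** Each inexact visit can create relative entropy of order $\varepsilon^2$. The amount created in one sweep is therefore unbounded as $R$ grows. The capacity limits how much of it can reach $Q$.

### 3.2. Asymptotics when $R_T\nearrow\mathbb Z^d$

Call a family $(w_j)_{j\in\mathbb Z^d}$ of positive numbers *recurrent* if, for each finite $Q$, the infimum of $\sum_jw_j(\nabla_j\psi)^2$ is zero. The infimum is over finitely supported $\psi:\mathbb Z^d\to[0,1]$ equal to one on $Q$.

Indicators of large cubes show that summable families are recurrent. Logarithmic cutoffs show that $w_j=(1+|j|)^{2-d}$ is recurrent. In particular, constant weights are recurrent in the plane.

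**Theorem 2.** *(i) Let $R_T\nearrow\mathbb Z^d$, with arbitrary boundary conditions. Use random or periodic schemes whose weights satisfy*
$$0<\liminf_Tw_{T,j}\le\limsup_Tw_{T,j}\le w_j\qquad(j\in\mathbb Z^d)$$
*for some recurrent family $(w_j)$. Then, almost surely, every weak cluster point of $(\mu_T^*)$ belongs to $\mathcal G(\Phi)$. If $\mathcal G(\Phi)=\{\mu\}$, then $\mu_T^*\to\mu$ weakly, almost surely.*

*(ii) If $|\mathcal G(\Phi)|>1$, there are a boundary condition and cubes $R_T\nearrow\mathbb Z^d$ such that, for standard schemes, $\mu_T^*$ converges almost surely to a Gibbs measure different from $\mu$.*

*Thus, for $d=2$ and standard schemes, consistency holds for all boundary conditions and all rectangles $R_T\nearrow\mathbb Z^2$ if and only if the Gibbs measure is unique.*

**Notes**

1. The growth of $R_T$ is unrestricted, and critical fields are allowed. For instance, the planar Ising model is covered at its critical temperature.
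2. Visiting probabilities that converge to a positive summable family, as proposed in [15], satisfy (i) in every dimension.
3. For $d\ge3$, the random scheme with weights $(1+|j|)^{2-d}$ is consistent under uniqueness alone. We do not decide whether standard schemes are.

### 3.3. Total variation on large windows

Let $d=2$ and let $S$ be finite. The potential is *exponentially weakly mixing* if there are $C_0,\lambda>0$ such that, for all finite $B\subset Q$ and all $z,z'$,
$$\|\gamma_Q(\cdot|z)-\gamma_Q(\cdot|z')\|_B\le C_0\sum_{i\in B}\sum_{j\in Q^+\setminus Q}e^{-\lambda|i-j|}.\tag{3.3}$$
This holds, for example, for the Ising model at every temperature above the critical one.

We use the following result of Martinelli, Olivieri and Schonmann [13], combined with [12]. Under (3.3), there is an integer $L_0$ such that $A_Q$ is bounded over all squares whose side is a multiple of $L_0$.

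**Theorem 3.** *Assume that $d=2$, $S$ is finite, (3.3) holds and the schemes are standard. Let $r_T\to\infty$ with $r_T=o(T)$. Then*
$$\sup_B\|\mu_T^*-\mu\|_B\longrightarrow0\quad\text{in probability},$$
*where $B$ ranges over the squares of side $r_T$ at distance at least $2r_T$ from $R_T^c$. The finite sets $R_T$ and the boundary conditions are arbitrary.*

**Notes**

1. No method can reach windows of side comparable to $T$ uniformly over nearby models. Take independent Bernoulli fields with parameters $1/2$ and $1/2+1/T$. The distance between their laws on $J_T$ stays away from one, whereas on a window of side $\delta T$, with $\delta>0$ fixed, it stays away from zero.
2. The theorem applies to every statistic of the window. In particular, let $\bar g_T$ be the sample average of a local function $g$, and let $\bar g^*$ be its average over a synthetic window $B$. If $T(\bar g_T-\mu(g))$ has a limit law, then $r_T(\bar g^*-\bar g_T)$ has the same limit law conditionally on the sample, in probability. Indeed, $r_T(\bar g_T-\mu(g))\to0$ in probability. This gives a valid bootstrap for linear statistics, an application suggested in [15].

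## 4. An example in which the visiting scheme matters

Let $d=2$ and $S=\{-1,1\}^4$, and write $x_i=(\sigma_i,\tau_i^1,\tau_i^2,h_i)$. Consider the potential with terms
$$\beta\eta_i^k,\qquad\eta_i^k=\tau_i^k\,\sigma_{i-e_k}\,\sigma_{i+e_k},\qquad i\in\mathbb Z^2,\ k=1,2.$$

Summing over a variable $\tau_i^k$ removes its term. Hence, at distance at least $3$ from $Q^c$, the law $\gamma_Q(\cdot|z)$ does not depend on $z$. It follows that (3.3) holds and that the Gibbs measure $\mu$ is unique. Under $\mu$, all the variables $\sigma_i,h_i,\eta_i^k$ are independent, the first two kinds are uniform, and $\mu(\eta_i^k)=\tanh\beta$. In particular $\mu$ is finitely dependent.

Define the perturbed LCD
$$F^{(L)}(x_j|x_{j+\mathcal N})\propto F(x_j|x_{j+\mathcal N})\exp\big(\sigma_jh_{j+(1,1)}/L\big).$$
It is local and translation invariant, and $|\log(F^{(L)}/F)|\le2/L$. By Theorem 1, its invariant laws under standard schemes tend to $\mu$ when $L\to\infty$ and $R\nearrow\mathbb Z^2$.

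**Theorem 4.** *There are $\beta,\delta>0$ with the following property. For all large $L$ and every rectangle $R$, there is a periodic scheme such that, for any boundary condition, the invariant law $\nu$ of the sampler driven by $F^{(L)}$ satisfies*
$$\nu(\eta^1_{a-e_1})\le\mu(\eta^1_{a-e_1})-\delta$$
*for every $a\in2\mathbb Z^2$ at distance more than $2L+2$ from $R^c$.*

**Notes**

1. When the variables $\tau$ are frozen, the spins $\sigma$ form low temperature random bond Ising models. Conditional ordering of this kind in a finitely dependent field was studied by Rebeschini and van Handel [14]. We use it to add up the errors made on a large block and pass their effect to one bond.
2. The kernels $F^{(L)}$ are constructed for this purpose. We do not claim that the estimator $F_T$ produces the same effect. The theorem shows that uniform convergence of the LCD, even together with (3.3), does not ensure consistency for all visiting schemes.

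## 5. Appendix

### 5.1. Proof of Proposition 1

Suppose first that $S=[0,1]$, and identify laws on $S$ with their distribution functions. As in Besag's coding method [4], split $I_T$ into residue classes modulo $2o+1$. Within a class the cubes $\{s\}^+$ are disjoint, and we order them.

Subtracting from a bounded function of $(X_s,Y_s)$ its conditional mean given the earlier cubes yields martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their sum is almost surely $O(T^{d/2}\log T)=o(T^db_T^v)$. This holds simultaneously for polynomially many uniformly bounded functions. For fixed $x$, and $y$ in a grid of mesh $T^{-2d}$, apply it to
$$W_s(y),\qquad W_s(y)|y-Y_s|,\qquad W_s(y)\big(\mathbb 1_{X_s\le x}-F(x|Y_s)\big).$$

By (2.1), the first conditional mean is at least $e^{-2cv}b_T^v\min_{[-1,1]^v}W$ when $b_T\le1/2$. The second is at most
$$e^{2cv}b_T^v\int W(u)\min(b_T|u|,1)\,du=o(b_T^v).$$
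The third is zero. The three sums are $O(T^d/b_T)$-Lipschitz in $y$. Therefore, uniformly in $y$, the first sum is at least a positive multiple of $T^db_T^v$, and the other two are $o(T^db_T^v)$.

For each $\zeta>0$, uniform continuity gives $|F(x|y)-F(x|y')|\le\zeta+C_\zeta|y-y'|$. Hence, almost surely, $\sup_y|F_T(x|y)-F(x|y)|\to0$ for all rational $x$. Since $F_T(\cdot|y)$ is monotone and $f\le e^{2c}$, we obtain
$$e_T=\sup_{x,y}|F_T(x|y)-F(x|y)|\to0\quad\text{a.s.}$$

Now fix the sample. Take a two-sided stationary version $X^*$ of the sampler, driven by independent uniform variables. For a periodic scheme, stationarity refers to shifts by a period. At a visit to $j$, using the uniform variable $U$, set
$$X_j^*=F_T^{-1}(U|X^*_{j+\mathcal N}),\qquad\tilde X_j=F^{-1}(U|X^*_{j+\mathcal N}).$$
Both values are kept until the next visit to $j$, and both fields equal the boundary condition outside $R_T$.

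At such a visit $|F(X_j^*|X^*_{j+\mathcal N})-U|\le e_T$. Since $f\ge e^{-2c}$, the two fields always differ by at most $h_T=e^{2c}e_T$ at each site. Given the past, the new value of $\tilde X_j$ has law $F(\cdot|X^*_{j+\mathcal N})$. Its density with respect to $F(\cdot|\tilde X_{j+\mathcal N})$ differs from one by at most
$$\varepsilon_T=T^{-d}+\sup\big\{|f(x|y)/f(x|y')-1|:x\in S,\ |y-y'|\le h_T\big\},$$
which tends to zero. The same bound holds after conditioning on the current $\tilde X$ alone. Finally, conditioning on the visiting sequence and then successively at the last visit to each site shows that $\tilde X$ has density at most $e^{2c|R_T|}$. Its law is therefore $\varepsilon_T$-invariant.

If $S$ is finite, use the first and third sums, with $\mathbb 1_{X_s=x}$ in the third and point probabilities in place of distribution functions. The first is eventually at least a positive multiple of $T^d$. The third is almost surely $o(T^d)$ and has second moment $O(T^d)$. We may thus take $\varepsilon_T=T^{-d}+\max|F_T/F-1|$. $\square$

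### 5.2. Proof of Theorem 1

Let $\pi=\gamma_R(\cdot|z)$, and let $H$ denote relative entropy. A site $j$ is *interior* to $\Lambda\subset R$ if $\{j\}^+\cap R\subset\Lambda$. For such a site, put
$$D_j^\Lambda(\nu)=\int H\big(\nu(dx_j|x_{\Lambda\setminus\{j\}})\,\big|\,F(dx_j|x_{j+\mathcal N})\big)\,d\nu.$$
By convexity, $D_j^\Lambda$ increases with $\Lambda$.

Fix $\psi$ attaining $\operatorname{Cap}_\varepsilon(Q)$, and define
$$\Lambda_u=\{\psi>u\},\qquad\mathcal H(\nu)=\int_0^12u\,H(\nu_{\Lambda_u}|\pi_{\Lambda_u})\,du.$$
The functional $\mathcal H$ is convex, and it is finite on laws with bounded density.

To an $\varepsilon$-update $\nu\mapsto\nu'$ at $j$ we attach the numbers
$$a=\min_{\{j\}^+\cap R}\psi,\qquad b=\psi_j,\qquad D=D_j^{\{\psi\ge a\}}(\nu),\qquad t=\|\nu'-\nu\|_{\{\psi\ge a\}}.$$
Comparing both laws with $\nu\gamma_j$ and using Pinsker's inequality gives
$$t\le\min(1,\sqrt D+\varepsilon).\tag{5.1}$$

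**Lemma 1.** *Let $K=8c+2$. If $\nu$ has bounded density, then*
$$H(\nu'_{\Lambda_u}|\pi_{\Lambda_u})-H(\nu_{\Lambda_u}|\pi_{\Lambda_u})\le\begin{cases}\varepsilon^2-D_j^{\Lambda_u}(\nu),&u<a,\\ Kt,&a\le u<b,\\0,&u\ge b.\end{cases}\tag{5.2}$$
*Consequently,*
$$\mathcal H(\nu')-\mathcal H(\nu)\le-\tfrac12a^2D+4K^2\big((b-a)^2+\varepsilon^2b^2\big).\tag{5.3}$$

**Proof of Lemma 1.** The two laws have the same marginal off $j$. This proves the third case. In the other cases, the chain rule reduces the difference to the conditional laws of $x_j$ given $x_{\Lambda_u\setminus\{j\}}$. Let $q,q',p$ be their densities under $\nu,\nu',\pi$.

If $u<a$, then $j$ is interior to $\Lambda_u$ and $p$ is the density of the LCD. Since $|q'/p-1|\le\varepsilon$, we have $D_j^{\Lambda_u}(\nu')\le\varepsilon^2$. This proves the first case.

If $a\le u<b$, then (2.1) gives $|\log(q'/p)|\le4c+\log2$. Since $\int\log(q/q')\,d\nu\ge0$, the difference is at most
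$$\int\log(q'/p)\,d(\nu'-\nu)\le K\|\nu'-\nu\|_{\Lambda_u}\le Kt.$$

For $u<a$ we have $D_j^{\Lambda_u}(\nu)\ge D$. Integration therefore gives
$$\mathcal H(\nu')-\mathcal H(\nu)\le a^2(\varepsilon^2-D)+K(b^2-a^2)t.$$
By (5.1),
$$\begin{aligned}K(b^2-a^2)t&\le2Ka(b-a)(\sqrt D+\varepsilon)+K(b-a)^2\\&\le\tfrac12a^2D+a^2\varepsilon^2+4K^2(b-a)^2.\end{aligned}\tag{5.4}$$
This proves (5.3). $\square$

We next pass from entropy to total variation. Suppose that $Q^+\cap R\subset\Lambda\subset R$, and work in $L^2(\pi_\Lambda)$. The kernel $\gamma_Q$ and the kernels $\gamma_j$, for $j$ interior to $\Lambda$, act as orthogonal projections $E_Q$ and $E_j$. By the definition of $A_Q$,
$$\|G-E_QG\|_2^2\le A_Q\sum_{j\in Q}\|G-E_jG\|_2^2.\tag{5.5}$$

Let $g=(d\nu_\Lambda/d\pi_\Lambda)^{1/2}$. If $G$ does not depend on $x_Q$ and $\|G\|_2\le1$, then $\|g^2-G^2\|_1\le2\|g-G\|_2$. The same bound holds for $\|E_Q(g^2)-G^2\|_1$. Hence
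$$\|\nu-\nu\gamma_Q\|_{Q^+}\le2\|g-G\|_2.\tag{5.6}$$

We also use the Hellinger distance, defined by $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Its square is at most $H(P|P')$ and at most twice the total variation distance. For every event $E$, we have $|\sqrt{P(E)}-\sqrt{P'(E)}|\le\mathsf h(P,P')$.

**Random schemes.** Convexity gives $\sum_jw_j(\mathcal H(\nu^{(j)})-\mathcal H(\nu))\ge0$. Put $\Lambda=\{\psi=1\}$. Since $a=1$ at every site of $Q$, (5.3) yields
$$\sum_{j\in Q}w_jD_j^\Lambda(\nu)\le8K^2\operatorname{Cap}_\varepsilon(Q).$$
Moreover,
$$\|g-E_jg\|_2^2\le\big\|g-\sqrt{E_j(g^2)}\big\|_2^2\le D_j^\Lambda(\nu).$$
Applying (5.5) to $g$, and (5.6) with $G=E_Qg$, proves (3.1).

**Periodic schemes.** Here the entropy losses occur at different times, and we must turn them into information about the single law $\nu$.

*Step 1: choice of a level set.* Let $a_k,b_k,D_k,t_k$ be the numbers attached to the $k$th update. Summing (5.3) over a period gives
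$$\sum_ka_k^2D_k\le8K^2\operatorname{Cap}_\varepsilon(Q).\tag{5.7}$$
For $u\in(0,1)$, call step $k$ an *interior step* if $u<a_k$, and a *boundary step* if $a_k\le u<b_k$. Define
$$\theta(u)=\sum_{k\text{ interior}}\big(D_{j_k}^{\Lambda_u}(\nu_{k-1})+\varepsilon^2\big)+\sum_{k\text{ boundary}}t_k.$$
Summing (5.2) over a period shows that
$$\theta(u)\le\sum_{k\text{ interior}}2\varepsilon^2+(K+1)\sum_{k\text{ boundary}}t_k.$$
Thus, by (5.4) and (5.7),
$$\int_0^12u\,\theta(u)\,du\le2\varepsilon^2\sum_ka_k^2+(K+1)\sum_k(b_k^2-a_k^2)t_k\le C\operatorname{Cap}_\varepsilon(Q).$$
Choose $u$ with $\theta:=\theta(u)\le C\operatorname{Cap}_\varepsilon(Q)$, and set $\Lambda=\Lambda_u$. Every visit to $Q$ is an interior step.

*Step 2: comparison with exact sweeps in both directions.* Construct a Markov chain $(\xi_0,\dots,\xi_M)$ on $S^\Lambda$, with marginals $(\nu_k)_\Lambda$, as follows.

- At an interior step, $(\xi_{k-1},\xi_k)$ has the joint law of the restrictions to $\Lambda$ before and after the update.
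- At a boundary step, use a maximal coupling, so that $\xi_k\ne\xi_{k-1}$ with probability at most $t_k$.
- At every other step, $\xi_k=\xi_{k-1}$.

Call its law $P$. Let $E$ be the event that some boundary step moves, so that $P(E)\le\theta$.

Let $P'$ be obtained from $P$ by using the exact kernel $\gamma_{j_k}$ at each interior step. Let $P^\to$ be obtained from $P'$ by using the identity at each boundary step. The chain rule gives $H(P|P')\le\theta$, and so $P'(E)\le4\theta$. Since $P'\le P^\to$ outside $E$, their total variation distance is at most $4\theta$. Therefore
$$\mathsf h(P,P^\to)\le\sqrt\theta+\sqrt{8\theta}\le4\sqrt\theta.$$

The same argument applies backwards. To see this, consider an interior step at $j$, and compare the law of $(\xi_{k-1},\xi_k)$ with the law obtained by drawing the old and new values at $j$ independently from the LCD. Expanding this relative entropy in the two possible orders shows that the backward kernel has mean relative entropy at most $D_j^\Lambda(\nu_{k-1})+\varepsilon^2$ with respect to $\gamma_j$. These bounds sum to at most $\theta$. Hence $\mathsf h(P,P^\leftarrow)\le4\sqrt\theta$, where $P^\leftarrow$ draws $\xi_M$ from $\nu_\Lambda$ and performs the exact interior updates in reverse order.

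Let $\Pi$ be the law of the exact interior updates started from $\pi_\Lambda$. Each such update is reversible for $\pi_\Lambda$. Thus $P^\to$ and $P^\leftarrow$ have densities $g^2(\xi_0)$ and $g^2(\xi_M)$ with respect to $\Pi$, and
$$\mathbb E_\Pi\big(g(\xi_0)-g(\xi_M)\big)^2\le64\theta.\tag{5.8}$$

*Step 3: conclusion.* Let $i_1,\dots,i_n$ be the sites of the interior steps. Put $g_0=g$ and $g_l=E_{i_l}g_{l-1}$. Inequality (5.8) reads $2-2\langle g,g_n\rangle\le64\theta$. It follows that
$$\|g-g_n\|_2^2\le64\theta,\qquad\sum_l\|g_l-g_{l-1}\|_2^2=1-\|g_n\|_2^2\le64\theta.$$

We now use the argument of the detectability lemma [1, 3]. For $j\in Q$, the norm $\|g_l-E_jg_l\|_2$ vanishes just after a visit to $j$. A projection $E_i$ with $i\notin j+\mathcal N$ commutes with $E_j$ and cannot increase this norm. Any other step increases it by at most $\|g_l-g_{l-1}\|_2$. Hence
$$\|g_n-E_jg_n\|_2\le\sum_{l:\,i_l\in j+\mathcal N}\|g_l-g_{l-1}\|_2.$$
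The sum has at most $v\kappa_Q$ terms, and each $l$ occurs for at most $v$ sites $j$. By (5.5),
$$\|g_n-E_Qg_n\|_2^2\le64v^2\kappa_QA_Q\theta.$$
Taking $G=E_Qg_n$ in (5.6) proves (3.1).

**Proof of (3.2).** Translate so that $0\in Q$, and put $\rho=r+2o$. If $\varepsilon\rho>1/4$, the logarithm in (3.2) is bounded and the claim is trivial. Otherwise let $\ell=(\rho/\varepsilon)^{1/2}\ge2\rho$. Take $\psi_j=1$ for $|j|\le\rho$, $\psi_j=0$ for $|j|\ge\ell$, and
$$\psi_j=\frac{\log(\ell/|j|)}{\log(\ell/\rho)}$$
in between. Then $\nabla_j\psi$ vanishes unless $\rho-o\le|j|\le\ell$, and there it is at most $C/(|j|\log(\ell/\rho))$. Thus
$$\mathcal E_\varepsilon(\psi)\le\frac C{\log(\ell/\rho)}+C\varepsilon^2\ell^2\le\frac{C'}{\log(1/(\varepsilon r))}.\qquad\square$$

### 5.3. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** (i) Let $\nu_T$ be the $\varepsilon_T$-invariant laws given by Proposition 1. They have the same weak cluster points as $\mu_T^*$. Fix a finite $Q$. For every finitely supported cutoff $\psi$ equal to one on $Q^+$,
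$$\limsup_T\operatorname{Cap}_{\varepsilon_T}(Q)\le\sum_jw_j(\nabla_j\psi)^2.$$
By recurrence, the capacity tends to zero. Since $\kappa_Q$ stays bounded, Theorem 1 gives $\|\nu_T-\nu_T\gamma_Q\|_{Q^+}\to0$.

The kernel $\gamma_Q$ preserves continuous functions. Hence every cluster point $\nu$ agrees with $\nu\gamma_Q$ on $Q^+$. For $Q'\subset Q$ we have $\gamma_Q\gamma_{Q'}=\gamma_Q$, so $\nu$ also agrees with $\nu\gamma_{Q'}$ on $Q^+$. Letting $Q\nearrow\mathbb Z^d$ gives $\nu\in\mathcal G(\Phi)$. Under uniqueness, convergence follows by compactness.

(ii) There is an extremal Gibbs measure $\mu'\ne\mu$. For $\mu'$-almost every $z$, we have $\gamma_R(\cdot|z)\to\mu'$ along centered cubes [6, Chapter 7]. Fix such a $z$. Theorem 1 with $Q=R$ and $\psi\equiv1$ gives
$$\|\nu_T-\gamma_R(\cdot|z)\|_R^2\le Ce^{4c|R|}|R|\varepsilon_T^2.$$

Choose increasing $T_k$ with $\mathbb P(\sup_{T\ge T_k}\varepsilon_T>1/k)\le2^{-k}$, and put $\bar\varepsilon_T=1/k$ for $T_k\le T<T_{k+1}$. Almost surely, $\varepsilon_T\le\bar\varepsilon_T$ for large $T$. It suffices to let $R_T$ grow so slowly that $e^{4c|R_T|}|R_T|\bar\varepsilon_T^2\to0$. $\square$

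**Proof of Theorem 3.** For large $T$, each admissible $B$ lies in a square $Q\subset R_T$ whose side is a multiple of $L_0$ not exceeding $4r_T$, and whose complement is at distance at least $r_T$ from $B$. Since $\mu=\mu\gamma_Q$, (3.2) and (3.3) give, with probability tending to one,
$$\sup_B\|\mu_T^*-\mu\|_B\le C\Big(\log\frac1{4\varepsilon_Tr_T}\Big)^{-1/2}+Cr_T^3e^{-\lambda r_T}.$$
By Proposition 1, $\varepsilon_Tr_T\to0$ in probability. $\square$

### 5.4. Proof of Theorem 4

*Step 1: an autonomous part of the chain.* Regard $V=2\mathbb Z^2$ as the vertex set of a square lattice. The sites of $V+e_k$ are the midpoints of its edges in direction $k$. Keep only the variables $\sigma$ on $V$, $\tau^k$ on $V+e_k$, and $h$ on $V+(1,1)$.

Under $F^{(L)}$, the four components at a site are drawn independently, and the law of a retained variable depends only on retained variables. These variables therefore form a Markov chain. We write $\tau_e$ for the retained variable on an edge $e$, and $\eta_e$ for its product with the spins at the two ends of $e$.

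*Step 2: the scheme.* For $a\in V$, let $G_a$ be the square grid with vertices $a+2\{0,\dots,L-1\}^2$. Let $e(a)$ be the edge from $a-2e_1$ to $a$, so that $\eta_{e(a)}=\eta^1_{a-e_1}$. *Stage $a$* consists of two operations.

1. Visit once the edges inside $G_a$, the edge $e(a)$, and the sites $x+(1,1)$ for $x\in G_a$.
2. Make $n$ sweeps over the vertices of $G_a$ and all edges leaving $G_a$, except $e(a)$.

A period begins with one sweep of $R$. It then performs the stages for all $a\in V$ at distance more than $2L+2$ from $R^c$, in increasing lexicographic order.

Neither endpoint of $e(a)$ belongs to a later block. Thus $\eta_{e(a)}$ does not change after stage $a$. It suffices to bound its mean at the end of that stage, uniformly in the configuration at its beginning.

*Step 3: the outcome of a stage.* Let $\sigma^0$ be the spins at the beginning of the stage. After the first operation, put
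$$J_{xy}=\tau_{xy}\sigma_x^0\sigma_y^0,\qquad\omega_x=h_{x+(1,1)}\sigma_x^0.$$
On the edges and sites just visited, these variables are independent. The $\omega_x$ are uniform signs, and $\mathbb P(J_e=\pm1)=e^{\pm\beta}/(2\cosh\beta)$.

The second operation is an exact Gibbs sampler for a positive law on a finite set, because the retained variables $h$ are frozen. Summing over the variables $\tau$ on the edges it visits removes their interactions. As $n\to\infty$, the law of $s_x=\sigma_x\sigma_x^0$ on $G_a$ therefore converges, uniformly in the starting configuration, to
$$\rho(s)\propto\rho_0(s)\exp\big(\beta J_{e(a)}s_a+\langle\omega,s\rangle/L\big),\qquad\rho_0(s)\propto\exp\Big(\beta\sum_{xy\subset G_a}J_{xy}s_xs_y\Big).$$

Let $\rho_+=\rho_0(\cdot|s_a=1)$ and
$$\Delta=\log\rho_+\big(e^{\langle\omega,s\rangle/L}\big)-\log\rho_+\big(e^{-\langle\omega,s\rangle/L}\big).$$
We have $\eta_{e(a)}=J_{e(a)}s_a$, and $\rho_0$ is invariant under $s\mapsto-s$. Hence $\rho(\eta_{e(a)})=\tanh(\beta+J_{e(a)}\Delta/2)$. Since $\Delta$ is odd in $\omega$, averaging over $\omega$ and $-\omega$ gives
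$$\mathbb E\rho(\eta_{e(a)})=\mathbb E\,\frac{\sinh2\beta}{\cosh2\beta+\cosh\Delta}.\tag{5.9}$$
The fraction equals $\tanh\beta$ at $\Delta=0$ and decreases strictly with $|\Delta|$.

*Step 4: the block is ordered.* If $s_x\ne s_a$, some minimal edge cut $\Gamma$ separating $x$ from $a$ consists entirely of edges with opposite spins. For a fixed $\Gamma$, flipping one side shows that this event has $\rho_0$-probability at most
$$\min\big(1,e^{-2\beta\sum_\Gamma J_e}\big)\le e^{-\beta\sum_\Gamma J_e}.$$
The mean of the right side is $(\cosh\beta)^{-|\Gamma|}$.

A minimal cut of size $k$ is a dual loop or a dual path with both ends on the boundary of $G_a$. If $k<L$, one side has diameter at most $k$. If $k\ge L$, the whole grid does. Here distances are measured in steps of $V$. In both cases the cut passes within distance $k+1$ of $a$ or $x$, so there are at most $Ck^23^k$ possibilities. Therefore, uniformly in $L$ and $x$,
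$$\mathbb E\rho_+(s_x=-1)\le q(\beta):=C\sum_{k\ge1}k^2(3/\cosh\beta)^k,$$
and $q(\beta)\to0$ as $\beta\to\infty$.

*Step 5: $\Delta$ does not vanish.* Put $Z=\sum_x\omega_x/L$ and $U=\sum_x\omega_x(s_x-1)/L$. Then
$$\Delta=2Z+\log\rho_+(e^U)-\log\rho_+(e^{-U}).$$
Fix $s$, and let $p$ be its proportion of negative spins. Averaging over $\omega$ gives $\mathbb Ee^{\pm U}\ge1$ and $\mathbb Ee^{\pm2U}\le e^{8p}$. Hence
$$\mathbb E(e^{\pm U}-1)^2\le e^{8p}-1\le e^8p.$$
Since $\rho_+$ is independent of $\omega$, Step 4 yields $\mathbb E(\rho_+(e^{\pm U})-1)^2\le e^8q(\beta)$.

Fix $\beta$ so large that both $\rho_+(e^U)$ and $\rho_+(e^{-U})$ lie in $[1/2,3/2]$ with probability at least $0.9$. By the central limit theorem, $\mathbb P(|Z|\ge1)\ge0.3$ for large $L$. Thus $|\Delta|\ge2-\log3$ with probability at least $0.2$.

By (5.9), $\mathbb E\rho(\eta_{e(a)})\le\tanh\beta-2\delta$ for some $\delta>0$ independent of $L$. Choose $n$ so large that the error of the second operation in this mean is at most $\delta$. This completes the proof. $\square$
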